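\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bc}{\bm{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}
\newcommand{\perr}{\mathbb{P}_{\mathrm{err}}}
\newcommand{\pblk}{\mathbb{P}_{\mathrm{block}}}
\newcommand{\Reg}{\mathrm{Reg}_{\mathrm{BPQM}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{An Elementary Proof of Vanishing Block-Error Probability\\ for Random LDPC Codes in the BPQM Success Region}
\author{Claude}
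\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation with quantum messages (BPQM) estimates a code symbol by
combining quantum channel outputs along a tree. Mandal, Piveteau, Renes, and
Pfister proved that BPQM of a suitable depth $\ell=\Theta(\log\log N)$,
followed by erasure recovery, decodes random LDPC codes of length $N$ with
vanishing ensemble-average block-error probability. Their theorem covers
regular ensembles over a prime field with variable degree at least three, and
symmetric pure-state channels in the BPQM success region. We give a short,
self-contained proof for the same decoder, depth, and hypotheses. It rests on
two observations. First, the smallest Gram eigenvalue of a BPQM message defines
a parameter that is bounded by the density evolution of the classical erasure
channel. Second, if no ball of radius $2\ell+2$ in the Tanner graph contains
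two cycles, then the coordinates skipped by BPQM cannot support a nonzero
codeword. These observations replace the fidelity inequalities and the linear
minimum-distance theorem used in the original argument. Under the same
hypotheses, they bound the block-error probability by $(\log N)^{O(1)}/N$. The
proof extends to finite-support irregular ensembles with variable degrees at
least three, with no assumption on the minimum distance.
\end{abstract}

\section{Introduction}

The recovery of a classical codeword from nonorthogonal quantum states is a
basic task in quantum communication. It is also a subroutine of quantum
algorithms built on Regev's reduction~\cite{CT} and of decoded quantum
interferometry (DQI)~\cite{DQI,Shutty}. In the version studied here, each
symbol of a codeword $\bc\in\F_q^N$ passes through a symmetric pure-state
channel $W\colon x\mapsto\ket{\psi_x}$, and the receiver must identify $\bc$
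from
\[
  \ket{\Psi_{\bc}}\coloneqq\bigotimes_i\ket{\psi_{c_i}}.
\]
The algorithmic applications use the decoder to uncompute all of $\bc$, so the
relevant figure of merit is the block-error probability.

Belief propagation with quantum messages (BPQM) estimates one symbol at a time
and requires the neighbourhood of that symbol to be a tree. For a regular LDPC
ensemble, its \emph{success region} consists of the channels for which the
symbol-error probability on the computation tree tends to zero with the depth.
Mandal, Piveteau, Renes, and Pfister~\cite{MPRP} introduced a decoder that runs
BPQM wherever the neighbourhood is a tree and then solves the parity checks for
the other symbols. For prime $q$, variable degree $d_v\ge3$, and depth
$\lfloor\tau\log\log N\rfloor$ with $\tau>1/\log(d_v-1)$, they proved that its
ensemble-average block-error probability vanishes throughout the success
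region~\cite[Theorem~30]{MPRP}.

Their proof has four ingredients. Fidelity inequalities from~\cite{MP},
extended to heralded messages, give double-exponential decay on the tree. A
covariance property of the BPQM projectors removes the dependence on the
codeword. Gao's noncommutative union bound~\cite{Gao} controls the sequential
measurements. Finally, the number of skipped coordinates is compared with the
minimum distance, which is linear by the weight-distribution analysis
of~\cite{Yang}. In this paper, we prove the same theorem without these four
ingredients. The argument starts from the definition of the BPQM circuit and
invokes no result from the literature.

\paragraph{Related work on quantum message passing.}
BPQM is due to Renes~\cite{Renes}. Piveteau and Renes~\cite{PR} proved its
block optimality for binary tree codes by following the circuit on individual
codewords, and Lemma~\ref{lem:state} is a $q$-ary computation of the same kind.
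Density evolution for BPQM was developed in~\cite{BMP}, and the $q$-ary node
operations are those of Mandal and Pfister~\cite{MP}. More recently, Augustino
et al.~\cite{Aug} and Jordan, Nguyen, and Zhou~\cite{JNZ} identified the BPQM
threshold in DQI with a tree reconstruction threshold. We take membership in
the success region as a hypothesis, as in~\cite{MPRP}. The decoder, the choice
of depth, and the division of the error between the two stages all come from
that paper. For classical channels, the route from double-exponential decay to
block error appears in Lentmaier et al.~\cite{LTZC}.

\paragraph{Related work on erasures and short cycles.}
The parameter that we track is the failure probability of optimal unambiguous
discrimination of symmetric states, computed by Chefles and Barnett~\cite{CB}.
It is also the separation distance of Aldous and Diaconis~\cite{AD}, whose
submultiplicativity under convolution is classical. Unambiguous measurements
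have been used to turn quantum decoding into erasure
decoding~\cite{CT,Shutty,Aug}. Here no such measurement is performed, and the
parameter serves only to analyze BPQM. The erasure recursion and stopping sets
are standard~\cite{RU}. The exploration argument showing that small balls
contain at most one cycle is also standard; see Lubetzky and Sly~\cite{LS}.
Dehghan and Banihashemi~\cite[Lemma~6]{DB} observe that a stopping set with
variable degrees at least three contains more than one cycle.
Lemma~\ref{lem:rank} is a local relative of that observation.

\paragraph{Contributions.}
For prime $q$ and $d_v\ge3$, the proof is simplified as follows.
\begin{itemize}
\item We show that the erasure parameter of BPQM messages satisfies the node
rules of the erasure channel as inequalities (Lemma~\ref{lem:nodes}). The
resulting recursion does not involve $q$ and gives double-exponential decay in
the success region (Theorem~\ref{thm:decay}).
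\item We show that the second stage succeeds whenever every ball of radius
$2\ell+2$ contains at most one cycle (Lemma~\ref{lem:rank}). We need neither
the minimum distance nor the number of skipped coordinates.
\item We combine these facts with the triangle inequality to recover
\cite[Theorem~30]{MPRP}, with the rate $(\log N)^{O(1)}/N$
(Theorem~\ref{thm:main}). The bound holds for the worst codeword of each
sampled code, so no covariance argument is required.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} introduces the channels and the erasure parameter.
Sections~\ref{sec:tree} and~\ref{sec:decoder} define BPQM and the two-stage
decoder. Section~\ref{sec:decay} proves the decay estimate, and
Section~\ref{sec:block} proves the block-error theorem.
Appendix~\ref{app:irregular} treats irregular ensembles.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
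Throughout, $q$ is prime, $\omega\coloneqq e^{2\pi\mathrm i/q}$, and logarithms
are natural. The letters $\mu,\nu,\sigma$ denote probability distributions on
$\F_q$. We write $u$ for the uniform distribution and $\mu*\nu$ for
convolution. Graphs may have parallel edges, and a pair of parallel edges
counts as a cycle.

\subsection{Symmetric Pure-State Channels}
A pure-state channel (PSC) on $\F_q$ is \emph{symmetric} if the Gram matrix of
its output states is circulant. Fix an orthonormal basis
$\{\ket z\}_{z\in\F_q}$, which plays the role of the Fourier basis
of~\cite{MP,MPRP}, and set
\begin{equation}\label{eq:states}
  \ket{\psi^\mu_x}\coloneqq\sum_{z}\sqrt{\mu(z)}\,\omega^{-xz}\ket z,
  \qquad\text{so that}\qquad
  \langle\psi^\mu_x|\psi^\mu_y\rangle=\sum_z\mu(z)\,\omega^{(x-y)z}.
\end{equation}
Every circulant Gram matrix of unit vectors has this form, with eigenvalues
$q\mu(z)$. Up to an isometry, a symmetric PSC $W$ is therefore
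$x\mapsto\ket{\psi_x^{\mu_W}}$ for some distribution $\mu_W$, and we always use
this representation.

The states $\ket{\Gamma_x}\coloneqq\ket{\psi_x^u}$ form an orthonormal basis.
For every $x$, measuring $\ket{\psi_x^\mu}$ in this basis returns a wrong
symbol with probability
\[
  \perr(\mu)\coloneqq1-\frac1q\Bigl(\sum_z\sqrt{\mu(z)}\Bigr)^2 .
\]
We compare this probability with the \emph{erasure parameter}
\[
  \eps(\mu)\coloneqq1-q\min_z\mu(z)\in[0,1].
\]
For $q=2$, this parameter equals the channel fidelity. For larger $q$ the two
differ in general.

\begin{lem}\label{lem:compare}
Every distribution $\mu$ satisfies
$\eps(\mu)^2/(8q)\le\perr(\mu)\le\eps(\mu)$.
\end{lem}

\begin{proof}
The upper bound follows from $\sum_z\sqrt{\mu(z)}\ge q\sqrt{\min_z\mu(z)}$. For
the lower bound, put $A\coloneqq\sum_z\sqrt{\mu(z)/q}\in[0,1]$. Then
\[
  \sum_z\bigl(\sqrt{\mu(z)}-q^{-1/2}\bigr)^2=2(1-A)\le2(1-A^2)=2\perr(\mu).
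\]
The term at which $\mu$ is smallest equals
$\bigl(1-\sqrt{1-\eps(\mu)}\bigr)^2/q\ge\eps(\mu)^2/(4q)$.
\end{proof}

\section{BPQM on Computation Trees}\label{sec:tree}
In this section, we recall the BPQM circuit, compute its action on a single
codeword, and define the success region.

\subsection{Node unitaries}
BPQM is assembled from three operations~\cite{MP,MPRP}.

\emph{Multiplication node.} For $a\ne0$, the permutation
$\ket z\mapsto\ket{a^{-1}z}$ acts as
\begin{equation}\label{eq:mult}
  \ket{\psi_x^\mu}\longmapsto\ket{\psi_{ax}^{\mu^{(a)}}},
  \qquad \mu^{(a)}(z)\coloneqq\mu(az).
\end{equation}

\emph{Bit node.} This is any unitary, depending on $\mu$ and $\nu$, such that
for all $x$,
\begin{equation}\label{eq:bit}
  \ket{\psi_x^\mu}\ket{\psi_x^\nu}\longmapsto\ket{\psi_x^{\mu*\nu}}\ket0 .
\end{equation}
One exists because the two families have the same Gram matrix
by~\eqref{eq:states}. We omit the constant second register from now on.

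\emph{Check node.} This is the permutation
$\ket y\ket{y'}\mapsto\ket{-y'}\ket{y+y'}$. Substituting $y=k+z$ and $y'=-z$
shows that it acts as
\begin{equation}\label{eq:check}
  \ket{\psi_x^\mu}\ket{\psi_{x'}^\nu}\longmapsto
  \sum_{k\in\F_q}\omega^{-xk}\sqrt{r_k}\,\ket{\psi_{x-x'}^{\sigma_k}}\ket k,
  \qquad r_k\,\sigma_k(z)\coloneqq\mu(k+z)\,\nu(-z).
\end{equation}
Here $r_k$ normalizes the distribution $\sigma_k$, which is arbitrary when
$r_k=0$. The value $k$ is called a \emph{herald}.

\subsection{The circuit on a tree}
Let $T$ be a tree Tanner graph rooted at a variable node, with nonzero
coefficients on its edges. A \emph{codeword of $T$} is an assignment to its
variable nodes that satisfies its checks. The BPQM unitary $U_T$ works from the
leaves to the root. A check with parent symbol $c_0$ and child symbols
$c_1,\dots,c_n$ can be written as $c_0=b_1c_1-b_2c_2-\dots-b_nc_n$ with all
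$b_j\ne0$. It is processed by $n$ multiplications and $n-1$ check operations.
At a variable node, bit operations merge the channel output with the messages
from the child checks. Each bit operation is controlled by the earlier heralds,
which determine its $\mu$ and $\nu$. The estimate of the root symbol is
obtained by measuring the last qudit in the basis $\{\ket{\Gamma_x}\}$.

\begin{lem}\label{lem:state}
There are probabilities $p_h$ and distributions $\mu_h$, indexed by the herald
strings $h$, such that every codeword $\bc$ of $T$ with root symbol $x$
satisfies
\begin{equation}\label{eq:normal}
  U_T\ket{\Psi_{\bc}}=\sum_h\theta_h(\bc)\sqrt{p_h}\,
  \ket{\psi_x^{\mu_h}}\ket h,\qquad|\theta_h(\bc)|=1 .
\end{equation}
Hence BPQM errs with probability
$\perr(T)\coloneqq\sum_hp_h\perr(\mu_h)$ on every codeword of $T$.
\end{lem}

\begin{proof}
We show by induction that every message in the circuit has this form, with $x$
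the symbol that it carries. A channel output does, with an empty herald, and
\eqref{eq:mult} preserves the form. The tensor product of two messages is a sum
over pairs $(h,h')$ with probabilities $p_hp'_{h'}$. At a bit node both
messages carry the same symbol, because $\bc$ is a codeword, so~\eqref{eq:bit}
applies to each term. At a check node, \eqref{eq:check} applies to each term
and gives the herald $(h,h',k)$ with probability $p_hp'_{h'}r_k$. In both
cases, only the phases and the outgoing symbol depend on $\bc$. The error
formula follows because the vectors $\ket h$ are orthonormal.
\end{proof}

\subsection{The success region}
Let $T_t$ be the $(d_v,d_c)$-regular computation tree of depth $t$, with
independent uniform nonzero coefficients. Thus $T_0$ is one variable node. The
root of $T_{t+1}$ has $d_v-1$ child checks, and below each of them are $d_c-1$
independent copies of $T_t$. Define
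\[
  P_t\coloneqq\E\,\perr(T_t),\qquad
  \Reg(d_v,d_c)\coloneqq\{W\text{ a symmetric PSC}:P_t\to0\}.
\]

\begin{remark}
In~\cite{MPRP}, the region is defined by $P_t\to0$ together with a fidelity
limit that we do not need. There $P_t$ refers to the pretty good measurement,
or equivalently the optimal one, for the uniform mixture $W_T(x)$ of the
codeword states with root symbol $x$. We check that this is the same number. In
that mixture, each check operation~\eqref{eq:check} is averaged over $x$ with
$x-x'$ fixed, which removes the cross terms between different $k$. The
induction above then gives
\[
  U_TW_T(x)U_T^\dagger=\sum_hp_h\proj{\psi_x^{\mu_h}}\otimes\proj h .
\]
The average of these states is diagonal with entries $p_h\mu_h(z)$, so their
pretty good measurement is $\{\proj{\Gamma_x}\otimes\mI\}$ compressed to its
support. This measurement is also optimal. Indeed, for
$\Delta_h\coloneqq\operatorname{diag}(\sqrt{\mu_h})$, Cauchy--Schwarz gives
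$\proj{\psi_x^{\mu_h}}\le(\Tr\Delta_h)\Delta_h$, so every measurement succeeds
with probability at most $\sum_hp_h(\Tr\Delta_h)^2/q=1-\perr(T)$. In
particular, $\perr(T)$ does not depend on the order in which messages are
merged.
\end{remark}

\section{Two-Stage Decoding of Regular LDPC Codes}\label{sec:decoder}
In this section, we state the ensemble and the decoder of~\cite{MPRP}.

Let $3\le d_v<d_c$. Take $N$ variable nodes with $d_v$ sockets each and
$Nd_v/d_c$ check nodes with $d_c$ sockets each, and join the two sides by a
uniformly random matching. Give the edges independent uniform coefficients in
$\F_q\setminus\{0\}$. The code is the kernel of the matrix $H$ whose entry
$H_{s,i}$ adds up the coefficients on the edges between check $s$ and variable
$i$.

Fix a depth $\ell$ and, without reference to the coefficients, one edge $e_i$
at each variable node $i$. The computation graph $\cN_\ell(i)$ is the union of
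the non-backtracking walks of length at most $2\ell$ that start at $i$ and do
not begin with $e_i$. Let $G_\ell$ be the set of $i$ for which $\cN_\ell(i)$ is
a tree, and let $B_\ell$ be the set of the other variable nodes. For
$i\in G_\ell$, the tree $\cN_\ell(i)$ has the shape of $T_\ell$. It contains
every edge of each of its checks, so every codeword restricts to a codeword of
$\cN_\ell(i)$.

The first stage visits the coordinates $i\in G_\ell$ in any order. It applies
$U_{\cN_\ell(i)}$, measures the last qudit to obtain $\hat c_i$, and applies
the inverse unitary. This is the projective measurement
\[
  \Pi_i(x)\coloneqq
  U_{\cN_\ell(i)}^\dagger\bigl(\proj{\Gamma_x}\otimes\mI\bigr)U_{\cN_\ell(i)},
  \qquad x\in\F_q .
\]
The second stage solves
$H_{B_\ell}\hat{\bc}_{B_\ell}=-H_{G_\ell}\hat{\bc}_{G_\ell}$ by Gaussian
elimination, where subscripts select columns and coordinates. The output is
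correct whenever the first stage makes no error and $H_{B_\ell}$ has full
column rank.

We write $\pblk(N,W)$ for the ensemble average of
$\max_{\bc}\mathbb P\{\hat{\bc}\ne\bc\}$, where $\bc$ ranges over the sampled
code. A bound on this quantity applies to any choice of transmitted codeword.

\section{Double-Exponential Decay from the Erasure Recursion}\label{sec:decay}
In this section, we bound the symbol-error probability on the tree. On an
erasure channel, a bit node fails only if both inputs are erased, and a check
node succeeds if neither is. The parameter $\eps$ obeys the same rules as
inequalities.

\begin{lem}\label{lem:nodes}
In the notation of \eqref{eq:mult}--\eqref{eq:check},
\[
  \eps(\mu^{(a)})=\eps(\mu),\qquad
  \eps(\mu*\nu)\le\eps(\mu)\,\eps(\nu),\qquad
  \sum_kr_k\bigl(1-\eps(\sigma_k)\bigr)\ge
  \bigl(1-\eps(\mu)\bigr)\bigl(1-\eps(\nu)\bigr).
\]
\end{lem}

\begin{proof}
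Multiplication permutes the values of $\mu$. For the second claim, write
$\mu=(1-\eps(\mu))u+\eps(\mu)\mu'$ with $\mu'$ a distribution, and likewise for
$\nu$. The convolution of $u$ with any distribution is $u$, so
$\mu*\nu\ge(1-\eps(\mu)\eps(\nu))u$ pointwise. For the third claim, sum
\[
  r_k\bigl(1-\eps(\sigma_k)\bigr)=q\min_z\mu(k+z)\nu(-z)
  \ge q\,(\min\mu)(\min\nu)
\]
over the $q$ values of $k$.
\end{proof}

With $p_h$ and $\mu_h$ as in Lemma~\ref{lem:state}, set
$\eps(T)\coloneqq\sum_hp_h\eps(\mu_h)$ and $\eps_t\coloneqq\E\,\eps(T_t)$.

\begin{theorem}[Decay on a regular tree]\label{thm:decay}
For every symmetric PSC $W$,
\begin{equation}\label{eq:recursion}
  \eps_{t+1}\le\eps_0\bigl(1-(1-\eps_t)^{d_c-1}\bigr)^{d_v-1}.
\end{equation}
If $d_v\ge3$ and $W\in\Reg(d_v,d_c)$, then there is an integer $t_0$ such that
\[
  P_t\le\exp\bigl(-(d_v-1)^{t-t_0}\bigr)\qquad\text{for all }t\ge t_0 .
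\]
\end{theorem}

\begin{proof}
The heralds of the two inputs of a node operation have a product distribution.
Averaging over them shows that Lemma~\ref{lem:nodes} also holds for the
herald-averaged parameters. Let $s$ range over the child checks of the root of
a tree $T$, and let $T^{s,j}$ be the subtrees below $s$. Repeated application
of the lemma gives
\begin{equation}\label{eq:fixedtree}
  \eps(T)\le\eps_0\prod_s\Bigl(1-\prod_j\bigl(1-\eps(T^{s,j})\bigr)\Bigr).
\end{equation}
For $T=T_{t+1}$, the subtrees are independent copies of $T_t$, and taking
expectations proves~\eqref{eq:recursion}.

In particular, $\eps_{t+1}\le(d_c\eps_t)^{d_v-1}$. Since $d_v-1\ge2$, the
sequence $y_t\coloneqq d_c^2\eps_t$ satisfies $y_{t+1}\le y_t^{d_v-1}$.
Lemma~\ref{lem:compare} and Jensen's inequality give
$P_t\le\eps_t\le\sqrt{8qP_t}$. In the success region we therefore have
$y_{t_0}\le e^{-1}$ for some $t_0$, and then
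$P_t\le y_t\le\exp(-(d_v-1)^{t-t_0})$ for $t\ge t_0$.
\end{proof}

The recursion is iterated only from time $t_0$, after BPQM has made $\eps_t$
small. This is why an erasure bound suffices on the whole success region, even
when $\eps_0$ exceeds the erasure threshold of the ensemble.

\section{Vanishing Block-Error Probability}\label{sec:block}
In this section, we analyze the second stage and complete the proof. Let
$K_r(i)$ be the ball of radius $r$ around a variable node $i$, that is, the
Tanner subgraph induced by the nodes within distance $r$ of $i$.

\subsection{Erasure Recovery Without Minimum Distance}
Every coordinate in $B_\ell$ is close to a cycle. When short cycles are far
apart, the support of a codeword must keep branching away from them, and so it
must leave $B_\ell$.

\begin{lem}\label{lem:rank}
Suppose that every variable node $i$ has degree at least three and that every
ball $K_{2\ell+2}(i)$ contains at most one cycle. Then $H_{B_\ell}$ has full
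column rank.
\end{lem}

\begin{proof}
Otherwise some nonzero codeword has support $S\subseteq B_\ell$. Since the
coefficients are nonzero, no check is joined to $S$ by exactly one edge. For
each $i\in S$, the ball $K_{2\ell}(i)\supseteq\cN_\ell(i)$ contains a unique
cycle $Z_i$. Choose $i\in S$ that maximizes $\dist(i,Z_i)$.

The ball $K\coloneqq K_{2\ell+2}(i)$ consists of the cycle $Z_i$ with trees
attached. At most two edges at $i$ lie on $Z_i$ or lead toward it. Follow a
third edge to a check, and then another edge of that check to a node $j\in S$.
Both steps descend an attached tree, so within $K$ the node $j$ is two steps
farther from $Z_i$ than $i$ is. Now $K_{2\ell}(j)\subseteq K$, which forces
$Z_j=Z_i$. Shortest paths from $i$ and from $j$ to this cycle have length at
most $2\ell$ and hence lie in $K$. Thus $\dist(j,Z_j)=\dist(i,Z_i)+2$,
contradicting the choice of $i$.
\end{proof}

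\subsection{Balls with Two Cycles}

\begin{lem}\label{lem:balls}
Consider a uniformly random socket matching with $N$ variable nodes, all of
degree at least three, in which every node has degree at most $D$. The
probability that some ball $K_{2\ell+2}(i)$ contains more than one cycle is at
most $D^{8\ell+14}/N$.
\end{lem}

\begin{proof}
Put $M\coloneqq D^{2\ell+3}$. We may assume $M\le N$, since the bound is
trivial otherwise. Fix $i$ and reveal, one at a time in breadth-first order,
the edges at nodes within distance $2\ell+1$ of $i$. Because the graph is
bipartite, this reveals all of $K_{2\ell+2}(i)$. It takes at most
$D+D^2+\dots+D^{2\ell+2}\le M$ steps.

Before each step, at most $M$ nodes have been reached, and at least
$3N-M\ge N$ sockets on each side are unmatched. Given the past, the new edge
therefore ends at a node already reached with probability at most $DM/N$. If
this happens at most once, the ball is a tree with at most one extra edge, and
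so it has at most one cycle. A union bound over $i$ and over pairs of steps
gives $NM^2(DM/N)^2=D^{8\ell+14}/N$.
\end{proof}

\subsection{The Block-Error Theorem}

\begin{theorem}\label{thm:main}
Let $q$ be prime, let $3\le d_v<d_c$, and let $W\in\Reg(d_v,d_c)$. Decode the
$(d_v,d_c)$-regular ensemble as in Section~\ref{sec:decoder}, with depth
$\ell=\lfloor\tau\log\log N\rfloor$ for a fixed $\tau>1/\log(d_v-1)$. Then
\[
  \pblk(N,W)=O\!\left(\frac{(\log N)^{8\tau\log d_c}}{N}\right).
\]
In particular, $\pblk(N,W)\to0$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Fix the graph, the coefficients, and a codeword $\bc$. Write
$\Psi\coloneqq\ket{\Psi_{\bc}}$, and let $Q_1,\dots,Q_n$ be the projectors
$\Pi_i(c_i)$, $i\in G_\ell$, in decoding order. The first stage makes no error
with probability $\|Q_n\cdots Q_1\Psi\|^2$. We use the familiar telescoping
identity
\[
  \mI-Q_n\cdots Q_1=\sum_{m=1}^nQ_n\cdots Q_{m+1}(\mI-Q_m).
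\]
Together with $1-a^2\le2(1-a)$ and the triangle inequality, it gives
\begin{equation}\label{eq:stageone}
\begin{split}
  1-\|Q_n\cdots Q_1\Psi\|^2
  &\le2\,\|\Psi-Q_n\cdots Q_1\Psi\|\\
  &\le2\sum_{m=1}^n\|(\mI-Q_m)\Psi\|
  =2\sum_{i\in G_\ell}\sqrt{\perr(\cN_\ell(i))},
\end{split}
\end{equation}
where the equality is Lemma~\ref{lem:state}. The right-hand side does not
depend on $\bc$.

Given the graph, each $\cN_\ell(i)$ with $i\in G_\ell$ has independent uniform
coefficients and is thus distributed as $T_\ell$. By Jensen's inequality, the
right-hand side of~\eqref{eq:stageone} has mean at most $2N\sqrt{P_\ell}$.
Adding the probability that $H_{B_\ell}$ is rank deficient, bounded by
Lemmas~\ref{lem:rank} and~\ref{lem:balls}, we obtain
\[
  \pblk(N,W)\le2N\sqrt{P_\ell}+\frac{d_c^{\,8\ell+14}}{N}.
\]
The second term is at most $d_c^{14}(\log N)^{8\tau\log d_c}/N$. For the first,
Theorem~\ref{thm:decay} gives, for all large $N$,
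\[
  P_\ell\le\exp\Bigl(-(d_v-1)^{-t_0-1}(\log N)^{\tau\log(d_v-1)}\Bigr).
\]
Since $\tau\log(d_v-1)>1$, this decays faster than every power of $N$.
\end{proof}

By Markov's inequality, the block-error probability of the sampled code also
tends to zero in probability under the same hypotheses.

\appendix
\section{Irregular Ensembles}\label{app:irregular}
The same argument gives the irregular result of \cite[Appendix~A]{MPRP} without
its linear-distance hypothesis. Fix node-degree distributions of finite
support, with largest degree $D$ and smallest variable degree $d$. For lengths
$N$ at which the node counts are integers, match the sockets and choose the
coefficients as before. Let $\eta_j$ and $\gamma_j$ be the fractions of
variable and check sockets that belong to nodes of degree $j$, and put
$\eta(x)\coloneqq\sum_j\eta_jx^{j-1}$ and
$\gamma(x)\coloneqq\sum_j\gamma_jx^{j-1}$.

The tree $T_t$ now has independent node degrees drawn from $\eta$ and $\gamma$,
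and a node of degree $j$ above the last level has $j-1$ children. A check of
degree one forces its symbol to be zero and sends the noiseless message
$\ket{\psi_0^u}$, for which $\eps=0$. The quantities $P_t$ and $\eps_t$ and the
region $\Reg(\gamma,\eta)$ are defined from this tree as before.

\begin{theorem}
Let $q$ be prime, let $d\ge3$, and let $W\in\Reg(\gamma,\eta)$. With depth
$\ell=\lfloor\tau\log\log N\rfloor$ for a fixed $\tau>1/\log(d-1)$, the decoder
of Section~\ref{sec:decoder} has ensemble-average block-error probability
$O\bigl((\log N)^{8\tau\log D}/N\bigr)$.
\end{theorem}

\begin{proof}
Averaging~\eqref{eq:fixedtree} over the degrees as well gives
\[
  \eps_{t+1}\le\eps_0\,\eta\bigl(1-\gamma(1-\eps_t)\bigr)\le(D\eps_t)^{d-1}.
\]
As in Theorem~\ref{thm:decay}, it follows that $P_t\le\exp(-(d-1)^{t-t_0})$ for
some $t_0$ and all $t\ge t_0$. Hence $P_\ell$ decays faster than every power of
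$N$. Lemmas~\ref{lem:rank} and~\ref{lem:balls} and the
bound~\eqref{eq:stageone} apply unchanged. It remains to
average~\eqref{eq:stageone}, for which we use a likelihood-ratio comparison as
in~\cite{MPRP}.

Let $E$ be the number of edges, so that $3N\le E\le DN$, and put
$M\coloneqq D^{2\ell+3}$. Choose a variable socket uniformly and explore the
computation graph that has this socket as its outgoing edge. The root degree
has distribution $\eta$. Each of the at most $M$ steps reaches a new node of
degree $j$ with conditional probability at most $\eta_jE/(E-M)$ or
$\gamma_jE/(E-M)$, according to the side. Thus each tree occurs with at most
$(1-M/E)^{-M}$ times its probability under the law of $T_\ell$. This factor is
at most $2$ for large $N$, because $M$ is polylogarithmic in $N$. Bounding the
sum over the chosen edges $e_i$ by the sum over all $E$ variable sockets, we
find that the right-hand side of~\eqref{eq:stageone} has mean at most
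$4DN\sqrt{P_\ell}$. The block-error probability is therefore at most
$4DN\sqrt{P_\ell}+D^{8\ell+14}/N$ for large $N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CT} A.~Chailloux and J.-P.~Tillich, ``The quantum decoding problem,''
arXiv:2310.20651, 2023.

\bibitem{DQI} S.~P.~Jordan et al., ``Optimization by decoded quantum
interferometry,'' \emph{Nature}, vol.~646, pp.~831--836, 2025.

\bibitem{Shutty} N.~Shutty et al., ``Optimization using locally-quantum
decoders,'' arXiv:2604.24633, 2026.

\bibitem{MPRP} A.~Mandal, C.~Piveteau, J.~M.~Renes, and H.~D.~Pfister,
``Quantum message passing convergence and vanishing block-error probability for
random LDPC codes,'' arXiv:2609.05857, 2026.

\bibitem{MP} A.~Mandal and H.~D.~Pfister, ``Belief propagation with quantum
messages for symmetric $q$-ary pure-state channels,'' arXiv:2601.21330, 2026.

\bibitem{Gao} J.~Gao, ``Quantum union bounds for sequential projective
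measurements,'' \emph{Phys. Rev. A}, vol.~92, 052331, 2015.

\bibitem{Yang} S.~Yang, T.~Honold, Y.~Chen, Z.~Zhang, and P.~Qiu, ``Weight
distributions of regular low-density parity-check codes over finite fields,''
\emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.

\bibitem{Renes} J.~M.~Renes, ``Belief propagation decoding of quantum channels
by passing quantum messages,'' \emph{New J. Phys.}, vol.~19, 072001, 2017.

\bibitem{PR} C.~Piveteau and J.~M.~Renes, ``Quantum message-passing algorithm
for optimal and efficient decoding,'' \emph{Quantum}, vol.~6, 784, 2022.

\bibitem{BMP} S.~Brandsen, A.~Mandal, and H.~D.~Pfister, ``Belief propagation
with quantum messages for symmetric classical-quantum channels,'' in
\emph{Proc. IEEE Inf. Theory Workshop}, 2022, pp.~494--499.

\bibitem{Aug} B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, G.~Ozgul,
R.~Shaydulin, S.~Sureshbabu, and J.~Watkins, ``No exponential quantum advantage
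for decoded quantum interferometry with local quantum decoders,''
arXiv:2611.12718, 2026.

\bibitem{JNZ} S.~P.~Jordan, Q.~T.~Nguyen, and L.~Zhou, ``Regev's reduction
reaches reconstruction,'' arXiv:2611.10283, 2026.

\bibitem{LTZC} M.~Lentmaier, D.~V.~Truhachev, K.~Sh.~Zigangirov, and
D.~J.~Costello, ``An analysis of the block error probability performance of
iterative decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.

\bibitem{CB} A.~Chefles and S.~M.~Barnett, ``Optimum unambiguous discrimination
between linearly independent symmetric states,'' \emph{Phys. Lett. A},
vol.~250, pp.~223--229, 1998.

\bibitem{AD} D.~Aldous and P.~Diaconis, ``Strong uniform times and finite
random walks,'' \emph{Adv. Appl. Math.}, vol.~8, pp.~69--97, 1987.

\bibitem{RU} T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}.
Cambridge University Press, 2008.

\bibitem{LS} E.~Lubetzky and A.~Sly, ``Cutoff phenomena for random walks on
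random regular graphs,'' \emph{Duke Math. J.}, vol.~153, no.~3, pp.~475--510,
2010.

\bibitem{DB} A.~Dehghan and A.~H.~Banihashemi, ``Asymptotic average
multiplicity of structures within different categories of trapping sets,
absorbing sets and stopping sets in random regular and irregular LDPC code
ensembles,'' arXiv:1705.06798, 2017.

\end{thebibliography}
\end{document}
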